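\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{\Large\bf The hidden boundary condition of kernel-based collocation
for Zakai equations}
\author{Claude}
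\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what kernel-based collocation for a Zakai equation computes when
the points fill a fixed bounded convex domain and no boundary condition is
imposed. We treat uniformly parabolic equations with smooth coefficients,
Wendland and integer-order Mat\'ern kernels, and time steps under a parabolic
restriction. For Wendland kernels in odd dimensions, the leading coefficients
must be constant or satisfy an explicit contrast bound. The scheme then
converges, however the points are placed, to the solution of a stochastic
boundary value problem selected by the kernel. On an interval the boundary
condition is local for Mat\'ern kernels, whereas for Wendland kernels it
involves every interior point at integer distance from the endpoint. For
smooth data that decay faster than exponentially, the maximal error of the
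limit on $(-R,R)^d$ decays faster than exponentially in $R$ for Mat\'ern
kernels. For Wendland kernels, under a nonvanishing condition satisfied by
Gaussian data, its upper exponential rate is finite and is given exactly by
the complex zeros of the Fourier transform of the kernel. An example shows
that convergence can fail without parabolicity.
\end{abstract}

\section{Introduction}\label{sec:1}

The subject of this paper is the numerical solution of the Zakai equation
\begin{equation}\label{eq:zakai}
 du(t,x)=L_0u(t,x)\,dt+\sum_{k=1}^mL_ku(t,x)\,dW_k(t),\qquad u(0,x)=u_0(x),
\end{equation}
for $0\le t\le T$ and $x\in\R^d$. Here $W_1,\ldots,W_m$ are independent Wiener
processes, and
\[
 L_0f=\frac12\sum_{i,j=1}^d\partial_i\partial_j(a_{ij}f)
      +\sum_{i=1}^d\partial_i(b_if),\qquad
 L_kf=\beta_kf+\sum_{i=1}^d\partial_i(\gamma_{ik}f).
\]
The solution is the unnormalized conditional density in the filtering of a
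diffusion process; see Rozovskii \cite{roz}.

Nakano \cite{nak} proposed a collocation scheme for \eqref{eq:zakai} in the
spirit of Kansa \cite{kan}. Let $I(f)$ be the linear combination of the
translates $\Phi(\cdot-x_j)$ of a positive definite kernel that agrees with
$f$ on $\Gamma=\{x_1,\ldots,x_N\}$. The scheme starts from $u^h(t_0,\cdot)=u_0$
and reads
\begin{equation}\label{eq:scheme}
 u^h(t_{i+1},x)=u^h(t_i,x)+\sum_{k=0}^mL_kI(u^h(t_i,\cdot))(x)\,\Delta_iW_k,
\end{equation}
where $W_0(t)=t$ and $\Delta_iW_k=W_k(t_{i+1})-W_k(t_i)$. In \cite{nak}, $\Phi$
is a Wendland kernel and $\Gamma$ lies in a box $(-R,R)^d$ that grows as the
points are refined. The corrected version of that paper proves convergence
conditionally on a growth restriction for certain row sums.

The recursion \eqref{eq:scheme} contains no boundary condition: the outermost
points are treated like all the others. A parabolic equation in a box,
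however, does not determine its solution without one. We therefore ask what
the scheme converges to when the box is kept fixed, and how far this limit is
from $u$.

We answer both questions for uniformly parabolic equations with smooth
coefficients, and for Wendland and integer-order Mat\'ern kernels with native
space $H^s(\R^d)$, $s>d/2+1$. For Wendland kernels in odd dimensions we also
require that $a$ and $\gamma$ are constant or that the ellipticity ratio is
below $2^{s-2}$. The results are as follows.
\begin{enumerate}[\rm (a)]
\item Under a parabolic restriction on the time step, the scheme converges
for all point sets that become dense in a bounded convex domain. The limit
does not depend on the points. It is the unique solution of the Zakai equation
in the domain whose extension of least native norm has one more derivative on
$\R^d$ (Theorem \ref{thm:limit}).
\item This requirement is a boundary condition of order $s$ (Theorem
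\ref{thm:bc}). On $(-R,R)$ it is $(\partial_x\pm1)^sU(t,\pm R)=0$ for the
Mat\'ern kernel. For the Wendland kernel the condition at $R$ couples the
values of $\partial_x^sU$ at $R,R-1,R-2,\ldots$ across the whole interval,
with explicit weights.
\item Let $u_0$ and its derivatives decay faster than exponentially, and let
$\varepsilon(R)$ be the maximal root-mean-square error of the limit on
$(-R,R)^d$. For Mat\'ern kernels $\varepsilon(R)$ decays faster than
exponentially. For Wendland kernels, under a nonvanishing condition on
$\widehat u_0$,
\[
 \limsup_{R\to\infty}\frac{\log\varepsilon(R)}{R}=-\theta,
\]
where $\theta\in(0,\infty)$ is the distance from the real axis to the zeros of
the radial Fourier transform of $\Phi$. On each fixed bounded set the error
decays faster than exponentially for both kernels (Theorem \ref{thm:trunc}).
\end{enumerate}
Thus the compactly supported kernel has the less local boundary condition and
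the larger truncation error. All three results apply to the equation and
kernel of the numerical example in \cite{nak}. We also give a transport
equation for which, with a Mat\'ern kernel, even and odd equispaced grids have
no common limit (Proposition \ref{prop:parity}). We do not prove a rate of
convergence in (a), and we do not know whether the restriction in odd
dimensions is necessary.

\paragraph{Relation to earlier work.}
The convergence results for kernel-based methods of lines that we know of
prescribe boundary values (Hon et al.~\cite{hsz}) or have no boundary, as on
infinite grids (Baxter and Brummelhuis \cite{bb}) and on closed surfaces (Chen
et al.~\cite{ccl}). We have not found the limit in (a) identified before. The
closest precedent concerns finite elements: Griffiths \cite{gri} and Renardy
\cite{ren} showed that imposing no condition at an outflow boundary amounts to
a condition on a high derivative. In kernel interpolation, boundary conditions
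implicit in the kernel are known to govern superconvergence (Schaback
\cite{sch}, Karvonen et al.~\cite{ksw}). Our space $\VV$ below is of the kind
that occurs there, and we show that it governs the dynamics of
\eqref{eq:scheme}. The Mat\'ern condition in (b) has the product form of
Higdon's absorbing conditions \cite{hig}. The passage from a difference
operator to a nonlocal boundary condition is familiar from Skubachevskii
\cite{sku}.

The proof of (a) reads \eqref{eq:scheme} as an explicit Galerkin scheme in the
native space. After this step it follows the variational method; compare
Gy\"ongy and Millet \cite{gm}. Concerning (c), Gerencs\'er and Gy\"ongy
\cite{gg} proved that modifying the data outside a ball of radius $R$ changes
the solution by $O(e^{-cR^2})$ on a proportionally smaller ball. Their estimate
does not cover the truncation that \eqref{eq:scheme} performs implicitly.

Section \ref{sec:2} collects assumptions and known results. Sections
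\ref{sec:3}, \ref{sec:4} and \ref{sec:5} prove (a), (b) and (c), and Section
\ref{sec:6} contains the two examples.

\section{Preliminaries}\label{sec:2}

\subsection{Notation}

We put $\jb{x}=(1+|x|^2)^{1/2}$ and
$\widehat f(\xi)=\int f(x)e^{-\ii x\cdot\xi}dx$. For $r\in\R$ we write
$H^r=H^r(\R^d)$. For an open set $\cO$, the space $H^r(\cO)$ consists of the
restrictions to $\cO$, with the quotient norm, and $\widetilde H^r(\cO)$
consists of the elements of $H^r$ supported in $\overline{\cO}$. We write
$X^{\kappa,l}$ for the space with norm $\|e^{\kappa\jb{x}}f\|_{H^l}$, and
$(\cF_t)$ for the completed filtration of $W$. Positive constants $c,C$ do not
depend on the discretization or, in Section \ref{sec:5}, on $R$.

\subsection{Zakai equations}\label{sec:2.2}

\begin{assum}\label{ass:eq}
\begin{enumerate}[\rm (i)]
\item The coefficients $a,b,\beta,\gamma$ are smooth functions of $x$, bounded
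together with all derivatives, $a$ is symmetric, and $u_0\in H^l$ for all $l$.
\item There are constants $0<\lambda_0\le\lambda_1$ such that
\[
 \xi^\tr(a(x)-\gamma(x)\gamma(x)^\tr)\xi\ge\lambda_0|\xi|^2,\qquad
 \xi^\tr a(x)\xi\le\lambda_1|\xi|^2,\qquad x,\xi\in\R^d.
\]
\end{enumerate}
\end{assum}

We use two known results. The first is \cite[Theorem 2.1]{ggk}. Equation
\eqref{eq:zakai}, with arbitrary lower-order coefficients as in (i) and with
predictable free terms $f\,dt+\sum_kg_k\,dW_k$ added, has a unique solution,
continuous in $H^{l-1}$, and
\begin{equation}\label{eq:ggk}
 \E\sup_{t\le T}\|u\|_{H^l}^2\le C\|u_0\|_{H^l}^2
 +C\,\E\int_0^T\Big(\|f\|_{H^l}^2+\sum_k\|g_k\|_{H^{l+1}}^2\Big)dt
\end{equation}
for each integer $l\ge1$ for which the right-hand side is finite. Conjugation
by $e^{\kappa\jb{x}}$ changes only the lower-order coefficients. Hence, if
$u_0\in X^{\kappa,l}$ for all $\kappa,l$, then $u$ is continuous and satisfies
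\eqref{eq:zakai} in each of these spaces, and
$\E\sup_t\|u\|^2_{X^{\kappa,l}}<\infty$.

The second is the variational theory \cite[Chapter 3]{roz}. Let
$\VV\subset\HH\subset\VV^*$ be a Gelfand triple of separable Hilbert spaces.
Let $\cA:\VV\to\VV^*$ and $\cB_k:\VV\to\HH$ be bounded linear operators with
\[
 2\jb{\cA v,v}+\sum_k\|\cB_kv\|_\HH^2\le-\delta\|v\|_\VV^2+K\|v\|_\HH^2
\]
for some $\delta>0$. Then the equation
\begin{equation}\label{eq:var}
 dv=(\cA v+f)\,dt+\sum_{k=1}^m(\cB_kv+g_k)\,dW_k,\qquad v(0)=v_0\in\HH,
\end{equation}
with predictable square-integrable $f,g_k$ has a unique continuous adapted
$\HH$-valued solution in $L^2(\Omega\times(0,T);\VV)$, and
\begin{equation}\label{eq:energy}
 \E\sup_{t\le T}\|v\|_\HH^2+\E\int_0^T\|v\|_\VV^2dt
 \le C\|v_0\|_\HH^2+C\,\E\int_0^T\Big(\|f\|_{\VV^*}^2+\sum_k\|g_k\|_\HH^2\Big)dt.
\end{equation}
The constant depends only on $\delta,K,T,m$ and bounds for the operator norms.

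\subsection{Kernel-based interpolation}

The \emph{Mat\'ern kernel} of integer order $s>d/2+1$ is given by
$\widehat\Phi(\xi)=\jb{\xi}^{-2s}$. For an integer $\tau\ge1$, the
\emph{Wendland kernel} is, up to a positive factor,
\[
 \Phi(x)=\int_{|x|}^1r(r^2-|x|^2)^{\tau-1}(1-r)^{\lfloor d/2\rfloor+\tau+1}dr
 \quad(|x|\le1),\qquad \Phi(x)=0\quad(|x|>1).
\]
It is of class $C^{2\tau}$ and is a polynomial in $|x|$ on its support. In
this case we set $s=\tau+(d+1)/2$, so again $s>d/2+1$. Both kernels satisfy
$c\jb{\xi}^{-2s}\le\widehat\Phi(\xi)\le C\jb{\xi}^{-2s}$; see \cite{wen}.
Moreover,
\begin{equation}\label{eq:asym}
 \widehat\Phi(\xi)=c\,|\xi|^{-2s}\big(1+\varrho\cos|\xi|+o(1)\big),
 \qquad|\xi|\to\infty,
\end{equation}
where $\varrho=(-1)^s2^{1-s}$ for Wendland kernels with $d$ odd, and
$\varrho=0$ in all other cases. See \cite{ch} and \cite[Theorem 1]{bffp}.

\begin{assum}\label{ass:ker}
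$\Phi$ is one of the kernels above. If it is a Wendland kernel and $d$ is odd,
then either $a$ and $\gamma$ are constant, or $\lambda_1/\lambda_0<2^{s-2}$.
\end{assum}

We denote the native inner product and norm by
\[
 (f,g)=(2\pi)^{-d}\int\frac{\widehat f\,\overline{\widehat g}}{\widehat\Phi}\,d\xi,
 \qquad\|f\|=(f,f)^{1/2},
\]
and put $\|f\|_r=\|(1-\Delta)^{r/2}f\|$. This norm is equivalent to that of
$H^{s+r}$, and $|(f,g)|\le\|f\|_{-1}\|g\|_1$. Convolution with $\Phi$ is an
isomorphism from $H^{r-s}$ onto $H^{r+s}$, and
\begin{equation}\label{eq:repr}
 (f,\Phi*\mu)=\mu(f),\qquad f\in H^{s-r},\ \mu\in H^{r-s}.
\end{equation}
Since $s-1>d/2$, point masses belong to $H^{1-s}$. Therefore
$V_h=\operatorname{span}\{\Phi(\cdot-x_j)\}$ lies in $H^{s+1}$, and for
$f\in H^{s-1}$ the interpolant $If\in V_h$ is characterized by
\begin{equation}\label{eq:proj}
 (If,\chi)=(f,\chi),\qquad\chi\in V_h.
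\end{equation}

\section{The limit on a fixed domain}\label{sec:3}

Fix a nonempty bounded open convex set $\cO$. For $f\in H^s(\cO)$, let
$\cE f\in H^s$ be the extension of $f$ with the smallest native norm. The
distinct points $\Gamma\subset\overline{\cO}$ and the times
$0=t_0<\cdots<t_n=T$ depend on a parameter $h$. We put $q_i=t_{i+1}-t_i$ and
\[
 \Delta t=\max_iq_i,\qquad\Delta x=\sup_{x\in\cO}\min_j|x-x_j|,\qquad
 \Lambda_h=\max_{0\ne\chi\in V_h}\frac{\|\chi\|_1}{\|\chi\|}.
\]

\begin{rem}
If the points are at mutual distance at least $q\in(0,1]$, then
$\Lambda_h\le C/q$. Indeed, let $\mu=\sum c_j\delta_{x_j}$. Testing against a
sum of bumps of width $q$ gives $\|\mu\|_{H^{-s}}^2\ge cq^{2s-d}\sum c_j^2$. The
large sieve inequality $\int_{|\xi|\le r}|\widehat\mu|^2\le Cr^d\sum c_j^2$,
$r\ge1/q$, bounds the part of $\|\mu\|_{H^{1-s}}^2$ from $|\xi|>1/q$ by
$Cq^{2s-2-d}\sum c_j^2$. The remaining part is at most
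$2q^{-2}\|\mu\|_{H^{-s}}^2$. The step restriction below therefore follows from
the usual one, $\Delta t\le cq^2$.
\end{rem}

\begin{thm}\label{thm:limit}
Let Assumptions \ref{ass:eq} and \ref{ass:ker} hold.
\begin{enumerate}[\rm (i)]
\item There is a unique continuous adapted $H^s(\cO)$-valued process $U$ that
satisfies \eqref{eq:zakai} in the sense of distributions on $\cO$, with
$U(0)=u_0|_{\cO}$, and
\begin{equation}\label{eq:hidden}
 \E\int_0^T\|\cE U(t)\|_{H^{s+1}(\R^d)}^2\,dt<\infty.
\end{equation}
\item There is $c_0>0$, depending only on $\Phi$ and the coefficients, with the
following property. If $\Delta x\to0$, $\Delta t\to0$ and
$\Delta t\,\Lambda_h^2\le c_0$, then
\[
 \E\max_{i}\sup_{x\in\overline{\cO}}|u^h(t_i,x)-U(t_i,x)|^2
 +\max_i\E\|Iu^h(t_i)-\cE U(t_i)\|_{H^s}^2\longrightarrow0.
\]
\end{enumerate}
\end{thm}

The proof needs two lemmas. Define
\[
 \HH=\Phi*\widetilde H^{-s}(\cO),\qquad
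 \VV=\Phi*\widetilde H^{1-s}(\cO)=\HH\cap H^{s+1},
\]
with the norms $\|\cdot\|$ and $\|\cdot\|_1$. Let $P$ be the orthogonal
projection of the native space onto $\HH$. Note that $V_h\subset\VV$.

\begin{lem}\label{lem:spaces}
\begin{enumerate}[\rm (i)]
\item The set $\Phi*C_0^\infty(\cO)$ is dense in $\HH$ and in $\VV$, and the
embedding $\VV\subset\HH$ is compact.
\item For $f\in H^s$ we have $Pf=\cE(f|_{\cO})$. In particular,
$\|Pf\|\le C\|f\|_{H^s(\cO)}$ with $C$ independent of $\cO$.
\item If $\Delta x\to0$, then $\inf_{\chi\in V_h}\|v-\chi\|_1\to0$ for each
$v\in\VV$.
\end{enumerate}
\end{lem}

\begin{proof}
By convexity, a slight contraction towards a point of $\cO$ moves the support
of $\mu\in\widetilde H^r(\cO)$ into $\cO$. Contracting and mollifying shows
that $C_0^\infty(\cO)$ is dense in $\widetilde H^r(\cO)$. Compactness is
Rellich's theorem. This proves (i). By (i) and \eqref{eq:repr}, the orthogonal
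complement of $\HH$ consists of the functions that vanish on $\cO$, which
gives (ii).

For (iii) it suffices to take $v=\Phi*\varphi$ with
$\varphi\in C_0^\infty(\cO)$. Let $c_j$ be the integral of $\varphi$ over the
Voronoi cell of $x_j$, and let $\mu=\sum c_j\delta_{x_j}$. The space $H^{s-1}$
embeds in a H\"older space of some exponent $\alpha\in(0,1)$. Hence
$\|\varphi-\mu\|_{H^{1-s}}\le C(\Delta x)^\alpha\|\varphi\|_{L^1}$.
\end{proof}

\begin{lem}\label{lem:garding}
Under Assumptions \ref{ass:eq} and \ref{ass:ker}, there are $\delta,K>0$ with
\[
 2(L_0v,v)+(1+\delta)\sum_{k=1}^m\|L_kv\|^2\le-\delta\|v\|_1^2+K\|v\|^2,
 \qquad v\in H^{s+1}.
\]
\end{lem}

\begin{proof}
Since $\|L_kv\|\le C\|v\|_1$ for $k\ge1$, it suffices to prove the inequality
with $1$ in place of $1+\delta$ and then to decrease $\delta$. The function
$(1-\varrho^2)/(1+\varrho\cos r)$ takes values in $[1-|\varrho|,1+|\varrho|]$.
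By \eqref{eq:asym} we can thus write
\[
 1/\widehat\Phi(\xi)=c'\jb{\xi}^{2s}(1+\sigma(\xi)),\qquad
 c\le1+\sigma\le C,\qquad\limsup_{|\xi|\to\infty}|\sigma(\xi)|\le|\varrho|.
\]
Let $\Sigma$ be the Fourier multiplier with symbol $\sigma$, and let
$f=(1-\Delta)^{s/2}v$. The commutator of $(1-\Delta)^{s/2}$ with a coefficient
has order $s-1$. Hence, up to an error $O(\|f\|_{H^1}\|f\|_{L^2})$, the
quantity $2(L_0v,v)+\sum_k\|L_kv\|^2$ equals $c'$ times
\[
 Q=-\big(a\nabla f,(1+\Sigma)\nabla f\big)_{L^2}
   +\big(\gamma^\tr\nabla f,(1+\Sigma)\gamma^\tr\nabla f\big)_{L^2}.
\]
If $a$ and $\gamma$ are constant, Plancherel's theorem gives
$Q\le-c\lambda_0\|\nabla f\|_{L^2}^2$. Otherwise
$2|\varrho|\lambda_1<\lambda_0$. Write $\sigma=\sigma_1+\sigma_2$, where
$2\lambda_1\sup|\sigma_1|<\lambda_0$ and $\sigma_2$ is bounded with compact
support. The multiplier $\sigma_2$ maps $H^{-1}$ to $L^2$, and
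$0\le\gamma\gamma^\tr\le a\le\lambda_1$. Therefore
\[
 Q\le-(\lambda_0-2\lambda_1\sup|\sigma_1|)\|\nabla f\|_{L^2}^2
     +C\|f\|_{H^1}\|f\|_{L^2}.
\]
In both cases Young's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Set $\jb{\cA v,w}=(L_0v,w)$ and $\cB_kv=PL_kv$ for $v,w\in\VV$. By Lemma
\ref{lem:garding}, the variational theory applies, with constants that do not
depend on $\cO$. Let $v$ solve \eqref{eq:var} with $f=g_k=0$ and $v_0=Pu_0$.
By \eqref{eq:repr}, testing this equation against $\Phi*\varphi$,
$\varphi\in C_0^\infty(\cO)$, is the same as testing \eqref{eq:zakai} against
$\varphi$. By Lemma \ref{lem:spaces}, a process $U$ therefore has the
properties in (i) if and only if $\cE U=v$. This proves (i).

\emph{Step 1: stability.} Write $\|\cdot\|_*$ for the norm of $\VV^*$, and
extend $I$ to $\VV^*$ by \eqref{eq:proj}. Then $\|If\|\le\Lambda_h\|f\|_*$ on
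$\VV^*$ and $\|If\|\le\|f\|$ on $\HH$. The interpolants $v_i^h=Iu^h(t_i)$
satisfy
\[
 v_0^h=Iv(0),\qquad
 v_{i+1}^h=v_i^h+q_iI\cA v_i^h+\sum_{k=1}^mI\cB_kv_i^h\,\Delta_iW_k.
\]
Consider, more generally, an adapted square-integrable sequence in $V_h$ with
\begin{equation}\label{eq:pert}
 e_{i+1}=e_i+q_iI(\cA e_i+f_i)+\sum_{k=1}^mI\cB_ke_i\,\Delta_iW_k+\zeta_i,
\end{equation}
where $f_i\in\VV^*$ is $\cF_{t_i}$-measurable and $\E[\zeta_i|\cF_{t_i}]=0$.
The last two terms have conditional mean zero, so
\begin{align*}
 \E\|e_{i+1}\|^2\le\E\Big[&\|e_i\|^2+2q_i\jb{\cA e_i+f_i,e_i}
   +c_0q_i\|\cA e_i+f_i\|_*^2\\
 &+(1+\delta)q_i\sum_k\|\cB_ke_i\|^2+(1+\delta^{-1})\|\zeta_i\|^2\Big].
\end{align*}
Choose $c_0$ such that $8c_0\|L_0w\|_{-1}^2\le\delta\|w\|_1^2$ for all
$w\in H^{s+1}$. Lemma \ref{lem:garding} and Young's inequality give
\[
 \E\|e_{i+1}\|^2+\tfrac\delta2q_i\E\|e_i\|_1^2
 \le(1+Kq_i)\E\|e_i\|^2+Cq_i\E\|f_i\|_*^2+C\E\|\zeta_i\|^2.
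\]
By Gronwall's lemma,
\begin{equation}\label{eq:stab}
 \max_i\E\|e_i\|^2+\sum_{i<n}q_i\E\|e_i\|_1^2
 \le C\,\E\Big[\|e_0\|^2+\sum_{i<n}\big(q_i\|f_i\|_*^2+\|\zeta_i\|^2\big)\Big].
\end{equation}

\emph{Step 2: consistency.} By compactness, $\HH$ has an orthonormal basis
that is also an orthogonal basis of $\VV$. The projections $S_p$ onto its
first $p$ elements are contractions on each of $\VV,\HH,\VV^*$ and converge
strongly to the identity. Put $y=S_pv$, $G_0=S_p\cA v$ and $G_k=S_p\cB_kv$, so
that $dy=\sum_{k=0}^mG_k\,dW_k$. Each path of $v$ has compact range in $\HH$.
By dominated convergence,
\[
 \omega_p:=\E\sup_t\|v-y\|^2+\E\int_0^T\Big(\|v-y\|_1^2+\|G_0-\cA y\|_*^2
   +\sum_{k\ge1}\|G_k-\cB_ky\|^2\Big)dt
\]
tends to zero as $p\to\infty$.

Fix $p$, and let $\Pi$ be the $\VV$-orthogonal projection onto $V_h$. The
sequence $e_i=\Pi y(t_i)-v_i^h$ satisfies \eqref{eq:pert} with
$e_0=I(\Pi y(0)-v(0))$ and, writing $Y_i=\int_{t_i}^{t_{i+1}}\Pi G_0\,dt$,
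\begin{align*}
 f_i&=q_i^{-1}\E[Y_i|\cF_{t_i}]-\cA\Pi y(t_i),\\
 \zeta_i&=Y_i-\E[Y_i|\cF_{t_i}]
   +\sum_{k\ge1}\int_{t_i}^{t_{i+1}}I\big(\Pi G_k-\cB_k\Pi y(t_i)\big)dW_k.
\end{align*}
Let $\bar y(t)=y(t_i)$ and $\bar v^h(t)=v_i^h$ on $[t_i,t_{i+1})$. By Jensen's
inequality and It\^o's isometry, the expectation of the sum on the right of
\eqref{eq:stab} is at most
\[
 \E\int_0^T\Big(\|\Pi G_0-\cA\Pi\bar y\|_*^2+2\Delta t\|\Pi G_0\|^2
  +2\sum_{k\ge1}\|\Pi G_k-\cB_k\Pi\bar y\|^2\Big)dt.
\]
The processes $y,G_0,\ldots,G_m$ take values in a fixed finite-dimensional
subspace of $\VV$. On this subspace $\Pi$ tends to the identity in operator
norm, by Lemma \ref{lem:spaces}(iii). Also $\bar y\to y$ in
$L^2(\Omega\times(0,T);\VV)$. Hence the upper limit of the right-hand side of
\eqref{eq:stab} is at most $C\omega_p$. Using the triangle inequality and
letting $p\to\infty$, we obtain
\begin{equation}\label{eq:conv}
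 \max_i\E\|v(t_i)-v_i^h\|^2+\E\int_0^T\|v-\bar v^h\|_1^2\,dt\longrightarrow0.
\end{equation}

\emph{Step 3: the recursion itself.} On $\cO$ we have
\[
 u^h(t_i)-U(t_i)=\sum_{k=0}^m\int_0^{t_i}L_k(\bar v^h-v)\,dW_k.
\]
We estimate the right-hand side in $H^{s-1}$ by \eqref{eq:conv} and Doob's
inequality. Since $H^{s-1}$ embeds in the bounded continuous functions, (ii)
follows.
\end{proof}

\section{The form of the boundary condition}\label{sec:4}

By \eqref{eq:hidden}, $f=U(t,\cdot,\omega)$ satisfies $\cE f\in H^{s+1}$ for
almost every $(t,\omega)$. This implies $f\in H^{s+1}(\cO)$. The next theorem
says what else it implies.

\begin{thm}\label{thm:bc}
Let $f\in H^{s+1}(\cO)$.
\begin{enumerate}[\rm (i)]
\item Let $\Phi$ be a Mat\'ern kernel, and let $\partial\cO$ be smooth with
normal $\mathbf n$. Let $f^e\in H^s(\R^d\setminus\overline{\cO})$ solve
$(1-\Delta)^sf^e=0$ with $\partial_{\mathbf n}^jf^e=\partial_{\mathbf n}^jf$ on
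$\partial\cO$ for $0\le j<s$. Then $\cE f\in H^{s+1}$ if and only if
$\partial_{\mathbf n}^sf=\partial_{\mathbf n}^sf^e$ on $\partial\cO$. For
$\cO=(-R,R)$ this condition is
\[
 (\partial_x+1)^sf(R)=0,\qquad(\partial_x-1)^sf(-R)=0.
\]
\item Let $\Phi$ be a Wendland kernel, $d=1$ and $\cO=(-R,R)$, so that
$s=\tau+1$. Put $\ell=\lceil2R\rceil$,
$\vartheta=\operatorname{arcosh}2^\tau$ and
\[
 w_j=(-1)^{\tau j}\,\frac{\sinh((\ell-j)\vartheta)}{\sinh(\ell\vartheta)},
 \qquad0\le j\le\ell.
\]
There are bounded linear functionals $\psi_\pm$ on $H^s(\cO)$, depending only
on $\tau$ and $R$, such that $\cE f\in H^{s+1}$ if and only if
\begin{equation}\label{eq:echo}
 \sum_{j=0}^{\ell-1}w_jf^{(s)}(R-j)=\psi_+(f),\qquad
 \sum_{j=0}^{\ell-1}w_jf^{(s)}(-R+j)=\psi_-(f).
\end{equation}
\end{enumerate}
\end{thm}

Point values of $f^{(s)}$ are unbounded on $H^s(\cO)$, so $\psi_\pm$ cannot
cancel any term on the left of \eqref{eq:echo}. The condition is thus nonlocal
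as soon as $2R>1$.

\begin{proof}
(i) We have $\cE f=\Phi*\mu$, where $\mu=(1-\Delta)^s\cE f$ is supported in
$\overline{\cO}$. Hence $\cE f=f^e$ outside $\overline{\cO}$. The Dirichlet
data are traces of a function in $H^{s+1}(\cO)$, so elliptic regularity
\cite{lm} gives $f^e\in H^{s+1}(\R^d\setminus\overline{\cO})$. The two pieces
form an element of $H^{s+1}$ exactly when their normal derivatives agree up to
order $s$. If $d=1$, then on $(R,\infty)$ the function $f^e$ is $e^{-x}$ times
a polynomial of degree less than $s$. Thus $(\partial_x+1)^sf^e=0$ there, and
$(\partial_x+1)^sf(R)=(f-f^e)^{(s)}(R)$. The left endpoint is similar.

(ii) The even function $\Phi\in C^{2s-2}$ is piecewise polynomial with
breakpoints $0,\pm1$. Therefore
\begin{equation}\label{eq:jumps}
 \Phi^{(2s)}=\alpha\Big(\delta_0+\frac\varrho2(\delta_1+\delta_{-1})\Big)+\Psi,
\end{equation}
where $\Psi$ is piecewise polynomial with compact support. Taking Fourier
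transforms and comparing with \eqref{eq:asym} identifies the coefficients:
$\alpha\ne0$ and $\varrho=(-1)^{\tau+1}2^{-\tau}$.

Fix $\varphi_0,\ldots,\varphi_{s-1}\in C_0^\infty(\cO)$ with
$\int x^i\varphi_j\,dx=\delta_{ij}$ for $0\le i,j<s$. For $f\in H^s(\cO)$ write
$\cE f=\Phi*\mu$, and put $\varphi=\sum_j\mu(x^j)\varphi_j$. Then $\mu-\varphi$
annihilates the polynomials of degree less than $s$. Hence
$\mu-\varphi=g^{(s)}$ for some $g\in L^2(\R)$ supported in $[-R,R]$, which
depends linearly and continuously on $f$. Moreover, $\cE f\in H^{s+1}$ if and
only if $g\in H^1(\R)$.

Put $\mathcal Kf=\Psi*g+\Phi*\varphi^{(s)}$. Since
$|\widehat\Psi(\xi)|\le C\jb{\xi}^{-1}$, the operator $\mathcal K$ is bounded
from $H^s(\cO)$ to $H^1(\R)$. By \eqref{eq:jumps}, almost everywhere on $\cO$,
\begin{equation}\label{eq:tri}
 g(x)+\frac\varrho2\big(g(x-1)+g(x+1)\big)=Y(x),\qquad
 Y:=\alpha^{-1}(f^{(s)}-\mathcal Kf).
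\end{equation}
Define $\psi_\pm(f)=\sum_{j<\ell}w_j\,\mathcal Kf(\pm(R-j))$.

Now let $f\in H^{s+1}(\cO)$, so that $Y\in H^1(\cO)$. On each set
$(x+\mathbb Z)\cap\cO$, equation \eqref{eq:tri} is a strictly diagonally
dominant tridiagonal system. Solving it shows that $g$ is of class $H^1$ on
each component of $\cO\setminus(\{-R,R\}+\mathbb Z)$. Thus $g\in H^1(\R)$ if
and only if the jump $J(x)=g(x+)-g(x-)$ vanishes everywhere.

The weights satisfy $w_0=1$, $w_\ell=0$ and
$w_j+\frac\varrho2(w_{j-1}+w_{j+1})=0$ for $0<j<\ell$. For small $x>0$, the
points $R-x-j$ with $0\le j<\ell$ lie in $\cO$, and those with $j=-1$ and
$j=\ell$ lie outside $\overline{\cO}$. Summing \eqref{eq:tri} gives
\[
 \Big(1+\frac\varrho2w_1\Big)g(R-x)=\sum_{j=0}^{\ell-1}w_jY(R-x-j),
\]
and the factor on the left is nonzero. So the first condition in
\eqref{eq:echo} is equivalent to $J(R)=0$. In the same way, the second is
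equivalent to $J(-R)=0$. This proves that \eqref{eq:echo} is necessary.

Conversely, if \eqref{eq:echo} holds, then $J=0$ outside $\cO$. As $Y$ is
continuous, \eqref{eq:tri} gives $J(x)=-\frac\varrho2(J(x-1)+J(x+1))$ on $\cO$.
Hence $\max|J|\le|\varrho|\max|J|$, and $J=0$.
\end{proof}

\section{The truncation error}\label{sec:5}

We now take $\cO=\cO_R=(-R,R)^d$ with $R\ge1$. We write $U_R$, $\HH_R$, $\VV_R$
and $P_R$ for the objects of Section \ref{sec:3}, and put $v_R=\cE U_R$ and
\[
 \varepsilon(R)=\sup_{t\le T}\ \sup_{x\in\cO_R}
 \big(\E|u(t,x)-U_R(t,x)|^2\big)^{1/2}.
\]
Under the conditions of Theorem \ref{thm:limit}(ii), the nodal error
$\max_i\max_{x\in\Gamma}\E|u(t_i,x)-u^h(t_i,x)|^2$ considered in \cite{nak}
tends to $\varepsilon(R)^2$ when $R$ is fixed. So $\varepsilon(R)$ is the error
that refinement cannot remove.

Let $\mathbf e=(1,0,\ldots,0)$. For a Wendland kernel,
$F(z)=\widehat\Phi(z\mathbf e)$ is an even entire function, and we set
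\[
 \theta=\inf\{|\im z|:F(z)=0\}.
\]
For a Mat\'ern kernel we set $\theta=\infty$.

\begin{thm}\label{thm:trunc}
Let Assumptions \ref{ass:eq} and \ref{ass:ker} hold, and let
$u_0\in X^{\kappa,l}$ for all $\kappa,l$.
\begin{enumerate}[\rm (i)]
\item For both kernels,
$\limsup_{R\to\infty}R^{-1}\log\varepsilon(R)\le-\theta$.
\item For a Wendland kernel, $0<\theta<\infty$. If
$\widehat u_0(z\mathbf e)\ne0$ at every zero $z$ of $F$, then equality holds
in {\rm(i)}.
\item For both kernels, every bounded set $B$ and every $\kappa>0$,
\[
 \E\sup_{t\le T}\sup_{x\in B}|u(t,x)-U_R(t,x)|^2=O(e^{-2\kappa R}),
 \qquad R\to\infty.
\]
\end{enumerate}
\end{thm}

The Fourier transform of each element of $\HH_R$ vanishes at the zeros of
$\widehat\Phi$. This easily gives a lower bound for the error on $\R^d$. The
point of (ii) is that this error cannot stay outside the box. We shall show
this by varying $R$ and using $v_R\in\VV_R$.

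For a process $f$ we write $\tn{f}_r^2=\E\int_0^T\|f(t)\|_r^2dt$ and
$\tn{f}=\tn{f}_0$. Constants may depend on $\kappa$.

\begin{lem}\label{lem:strip}
For a Wendland kernel, $0<\theta<\infty$. For both kernels and
$0<\kappa<\theta$, there is $l\in\mathbb N$ such that
$|1/\widehat\Phi(\xi+\ii\eta)|\le C\jb{\xi}^l$ for $\xi,\eta\in\R^d$ with
$|\eta|\le\kappa$.
\end{lem}

\begin{proof}
For a Mat\'ern kernel, $1/\widehat\Phi$ is a polynomial. For a Wendland kernel
we have $|F(z)|\le\|\Phi\|_{L^1}e^{|\im z|}$. An even entire function of
exponential type without zeros is constant, so $\theta<\infty$. Since $2s$ is
an integer, $z^{2s}F(z)$ is entire of exponential type. It is bounded on $\R$,
so it and its derivative are bounded on every horizontal strip. Its modulus is
bounded below for real $|z|\ge1$, and $F>0$ on $[-1,1]$. Hence $\theta>0$.

With $M=2e^\theta\|\Phi\|_{L^1}$, the function $\log(M/|F|)$ is positive and
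harmonic for $|\im z|<\theta$. Harnack's inequality gives
\[
 \log\frac M{|F(x+\ii y)|}\le\frac{\theta+\kappa}{\theta-\kappa}\log\frac M{F(x)}
 \le C+C\log\jb{x},\qquad x\in\R,\ |y|\le\kappa.
\]
Finally, for $\zeta=\xi+\ii\eta$, radial symmetry gives
$\widehat\Phi(\zeta)=F(z)$, where $z^2=\sum_j\zeta_j^2$. Here $|z|\le|\zeta|$
and $2(\im z)^2=|z^2|-\operatorname{Re}z^2\le2|\eta|^2$.
\end{proof}

\begin{lem}\label{lem:upper}
Under the hypotheses of Theorem \ref{thm:trunc}, for $0<\kappa<\theta$,
\[
 \E\sup_{t\le T}\|u-v_R\|^2+\tn{u-v_R}_1^2\le Ce^{-2\kappa R}.
\]
\end{lem}

\begin{proof}
Take $l$ from Lemma \ref{lem:strip} and let $X=X^{\kappa+1,l}$. For $f\in X$,
define $\mu_f$ by $\widehat\mu_f=\widehat f/\widehat\Phi$. This quotient is
holomorphic in a neighbourhood of the tube $|\eta|\le\kappa$. Shifting the
contour and using Plancherel's theorem, we get
\[
 \|e^{\eta\cdot x}\mu_f\|_{L^2}\le C\|e^{\eta\cdot x}f\|_{H^l}\le C\|f\|_X,
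 \qquad|\eta|\le\kappa.
\]
Put $Z_Rf=\Phi*(1_{\cO_R}\mu_f)\in\VV_R$. Choosing $\eta$ along the coordinate
axes gives
\begin{equation}\label{eq:cut}
 \|f-Z_Rf\|_1\le C\|\mu_f\|_{L^2(\R^d\setminus\cO_R)}\le Ce^{-\kappa R}\|f\|_X.
\end{equation}
The process $Z_Ru-v_R$ solves \eqref{eq:var} in $\HH_R$ with initial value
$P_R(Z_Ru_0-u_0)$ and free terms $f=(r_0,\cdot)$ and $g_k=P_Rr_k$, where
\[
 r_k=(Z_R-1)L_ku+L_k(1-Z_R)u,\qquad0\le k\le m.
\]
By \eqref{eq:cut} and Section \ref{sec:2.2},
$\tn{r_0}_{-1}+\sum_{k\ge1}\tn{r_k}\le Ce^{-\kappa R}$. Now apply
\eqref{eq:energy}, whose constant does not depend on $R$, and use
\eqref{eq:cut} once more for $u-Z_Ru$.
\end{proof}

\begin{lem}\label{lem:dilate}
If $1\le r<r'\le2r$ and $w\in\VV_{r'}$, then $\|w-P_rw\|\le C(r'-r)\|w\|_1$.
\end{lem}

\begin{proof}
Write $w=\Phi*\mu$ and define $\mu'$ by
$\widehat{\mu'}(\xi)=\widehat\mu(r\xi/r')$. Then $\Phi*\mu'\in\HH_r$, and
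\[
 \widehat\mu(\xi)-\widehat{\mu'}(\xi)
 =\int_{r/r'}^1\xi\cdot(\nabla\widehat\mu)(t\xi)\,dt.
\]
Hence $\|\mu-\mu'\|_{H^{-s}}\le C(1-r/r')\|x\mu\|_{H^{1-s}}$. Near the support
of $\mu$, each coordinate function agrees with a smooth function that is
$O(r')$ together with each of its derivatives. Thus
$\|x\mu\|_{H^{1-s}}\le Cr'\|\mu\|_{H^{1-s}}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trunc}]
Part (i) follows from Lemma \ref{lem:upper} and Sobolev embedding.

(ii) The first assertion is in Lemma \ref{lem:strip}. Put
$\rho(R)=\tn{u-P_Ru}$. By Lemma \ref{lem:upper}, $\rho(R)\to0$. We first show
that
\begin{equation}\label{eq:rho}
 \liminf_{R\to\infty}R^{-1}\log\rho(R)\ge-\theta.
\end{equation}
Let $F(z)=0$. The function $P_Ru(t)$ is the convolution of $\Phi$ with a
distribution supported in $\overline{\cO}_R$. It is therefore supported in
$\overline{\cO}_{R+1}$, and its Fourier transform vanishes at $z\mathbf e$.
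Hence
\[
 |\widehat u(t,z\mathbf e)|\le CR^{d/2}e^{|\im z|R}\|u(t)-P_Ru(t)\|_{L^2}
 +\int_{\R^d\setminus\cO_{R+1}}e^{|\im z||x|}|u(t,x)|\,dx,
\]
with $C$ depending on $z$. The last term tends to zero in
$L^2(\Omega\times(0,T))$. The left-hand side is continuous in $t$ and nonzero
at $t=0$, so it has positive norm in that space. Thus
$\rho(R)\ge cR^{-d/2}e^{-|\im z|R}$ for large $R$, and \eqref{eq:rho} follows.

Suppose now that $\varepsilon(R)\le e^{-\theta'R}$ for all large $R$, with
$\theta'>\theta$. The interpolation inequality on the unit cube gives, after
rescaling,
\[
 \|f\|_{H^s(\cO_R)}\le CR^C\|f\|_{L^2(\cO_R)}^{1/(s+1)}
 \|f\|_{H^{s+1}(\cO_R)}^{s/(s+1)}.
\]
Apply this to $f=u-v_R$, and use H\"older's inequality, Lemma
\ref{lem:spaces}(ii), and Lemma \ref{lem:upper} with $\kappa$ so close to
$\theta$ that $\theta'+s\kappa>(s+1)\theta$. We find $\nu>0$ such that
\begin{equation}\label{eq:inside}
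 \tn{P_R(u-v_R)}\le Ce^{-(\theta+\nu)R}\qquad\text{for all large }R.
\end{equation}

Keep $\nu$ fixed, and choose a new $\kappa>0$ with
$\theta-\nu/2<\kappa<\theta$. For large $R$ let $M=\lceil e^{\nu R}\rceil$ and
$R_j=R+j/M$. The spaces $\HH_r$ increase with $r$, so the operators
$D_j=P_{R_j}-P_{R_{j-1}}$, $1\le j\le M$, are mutually orthogonal projections.
Since $v_{R_j}\in\HH_{R_j}$ and $v_R\in\HH_{R_{j-1}}$,
\[
 D_ju=D_jP_{R_j}(u-v_{R_j})+(1-P_{R_{j-1}})(v_{R_j}-v_R).
\]
We have $v_{R_j}-v_R\in\VV_{R_j}$ almost everywhere, and
$\tn{v_{R_j}-v_R}_1\le Ce^{-\kappa R}$ by Lemma \ref{lem:upper}. So
\eqref{eq:inside} and Lemma \ref{lem:dilate} yield
\[
 \tn{D_ju}\le Ce^{-(\theta+\nu)R}+CM^{-1}e^{-\kappa R}\le Ce^{-(\kappa+\nu)R}.
\]
By orthogonality,
\[
 \rho(R)^2-\rho(R+1)^2=\sum_{j=1}^M\tn{D_ju}^2\le Ce^{-(2\kappa+\nu)R}.
\]
Summing over $R,R+1,\ldots$ gives $\rho(R)\le Ce^{-(\kappa+\nu/2)R}$. Since
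$\kappa+\nu/2>\theta$, this contradicts \eqref{eq:rho}.

(iii) Let $\chi_R\in C_0^\infty(\cO_R)$ equal $1$ on $\cO_{R-1}$, with all
derivatives bounded uniformly in $R\ge2$. The process
$e^{-\kappa\jb{x}}\chi_R(u-v_R)$ starts at zero and solves the conjugated
equation on $\R^d$ with the free terms
$e^{-\kappa\jb{x}}[\chi_R,L_k](u-v_R)$. The commutators vanish on $\cO_{R-1}$.
They have order one for $k=0$ and order zero otherwise. For
$l=\lfloor s\rfloor>d/2$, the right-hand side of \eqref{eq:ggk} is therefore at
most $Ce^{-2\kappa R}\tn{u-v_R}_1^2\le Ce^{-2\kappa R}$. Sobolev embedding
completes the proof.
\end{proof}

\section{Two one-dimensional illustrations}\label{sec:6}

The test problem in \cite[Section 4]{nak} has $d=m=T=1$, $a=\beta=1$,
$\gamma=0$, $b=-\tanh$ and $u_0(x)=(2\pi)^{-1/2}e^{-x^2/2}\cosh x$. It is solved
with the Wendland kernel for $\tau=4$. Assumptions \ref{ass:eq} and
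\ref{ass:ker} hold, and $\vartheta=\operatorname{arcosh}16<3.47$. For large $R$
the weights in \eqref{eq:echo} are close to $e^{-j\vartheta}$, so the condition
at the right endpoint reads, with rounded coefficients,
\[
 \partial_x^5U(t,R)+0.0313\,\partial_x^5U(t,R-1)
 +0.00098\,\partial_x^5U(t,R-2)+\cdots=\psi_+(U(t)).
\]
By \eqref{eq:jumps},
$(\ii z)^{2s}F(z)=\alpha(1+\varrho\cos z)+\widehat\Psi(z)$, and $\widehat\Psi$
tends to zero at infinity in every horizontal strip. Rouch\'e's theorem gives
$\theta\le\vartheta$. The transform $\widehat u_0(z)=e^{(1-z^2)/2}\cos z$ has
only real zeros. Theorem \ref{thm:trunc}(ii) therefore shows that
\[
 \varepsilon(R)\ge e^{-3.47R}\qquad\text{for arbitrarily large }R.
\]
By comparison, the explicit solution in \cite{nak} has root mean square
$O(e^{R-R^2/4})$ at $x=\pm R$. The truncation error is thus set by the kernel,
and not by the tails of the solution. This is an asymptotic statement, and we
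draw no conclusion about the resolutions tabulated in \cite{nak}.

The setting of \cite{nak} also allows degenerate equations. Our second example
shows that Theorem \ref{thm:limit} does not extend to them. The mechanism is
the reflection of an outgoing wave into a sawtooth wave, which is well known
for centred differences; see Trefethen \cite{tre}.

\begin{prop}\label{prop:parity}
Let $d=1$, let $\Phi(x)=\frac14(1+|x|)e^{-|x|}$ be the Mat\'ern kernel with
$s=2$, and let $L_0=\partial_x$ and $L_k=0$ for $k\ge1$. Let
$u_0\in C_0^\infty(\R)$ equal $e^x$ on $[-1,1]$. Take $x_j=-1+jh$ for
$0\le j\le N$, where $h=2/N$, and $t_i=i\Delta t$, where $\Delta t\to0$ and
$\Delta t\Lambda_h^2$ is bounded. Then the functions
$t\mapsto u^h(t_{\lfloor t/\Delta t\rfloor},-1)$ do not converge almost
everywhere on $(0,\infty)$ as $N\to\infty$.
\end{prop}

\begin{proof}
The operator $S=I\partial_x$ is skew-adjoint on $V_h$, with norm at most
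$\Lambda_h$. Hence $v_i^h=(1+\Delta tS)^iIu_0$ satisfies
$\|v_i^h\|\le Ce^{Ct_i}$. For fixed large $\lambda>1$ and small $\Delta t$,
\[
 g:=(\lambda-S)^{-1}Iu_0=\sum_{i\ge0}\Delta t\,(1+\lambda\Delta t)^{-i-1}v_i^h.
\]
By dominated convergence, it suffices to show that $g(-1)$ has no limit.

The $C^2$ function $y=g-e^x/(\lambda-1)$ satisfies $y'=\lambda y$ at the nodes
and $(1-\partial_x^2)^2y=0$ between them. For small $h$, every solution of the
latter equation on $[0,h]$ satisfies
\[
 h^2y''(h)=p_1y(0)+p_2y(h)+hp_3y'(0)+hp_4y'(h),
\]
where $(p_1,\ldots,p_4)=(6,-6,2,4)+O(h^2)$. This follows by rescaling to
$[0,1]$ and comparing with cubic Hermite interpolation. Put $y_j=y(x_j)$. This
formula and its reflection give
\[
 h^2y''(x_j)=(p_1\mp h\lambda p_3)y_{j\pm1}+(p_2\mp h\lambda p_4)y_j
\]
whenever $0\le j\pm1\le N$. Equating the two expressions gives a recurrence
with characteristic equation
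$(p_1-h\lambda p_3)z^2-2h\lambda p_4z-(p_1+h\lambda p_3)=0$. Its roots are
\[
 z_+=1+h\lambda+O(h^2),\qquad z_-=-1+h\lambda/3+O(h^2).
\]
Thus $y_j=Az_+^j+Bz_-^j$ and $y''(x_j)=Am_+z_+^j+Bm_-z_-^j$ for $0\le j\le N$,
where
\[
 h^2m_\pm=p_2+\tfrac12p_1(z_\pm+z_\pm^{-1})-\tfrac12h\lambda p_3(z_\pm-z_\pm^{-1}).
\]
Hence $h^2m_-\to-12$ and $h^2m_+=p_1+p_2+h^2\lambda^2+O(h^3)$. The same
relations hold for $y=e^x$ with $\lambda=1$ and $m_+=1$. Therefore
$p_1+p_2=O(h^3)$, and $m_+\to\lambda^2$.

Since $g\in V_h$, we have $(\partial_x\pm1)^2g(\pm1)=0$, that is,
\begin{align*}
 A(m_++2\lambda+1)z_+^N+B(m_-+2\lambda+1)z_-^N&=-4e/(\lambda-1),\\
 A(m_+-2\lambda+1)+B(m_--2\lambda+1)&=0.
\end{align*}
Now $z_+^N\to e^{2\lambda}$ and $(-1)^Nz_-^N\to e^{-2\lambda/3}$. Solving the
system, we get
\[
 y(-1)=A+B=-\frac{4e/(\lambda-1)}
 {(\lambda+1)^2e^{2\lambda}-(-1)^N(\lambda-1)^2e^{-2\lambda/3}}+o(1).
\]
The limits along even and odd $N$ are different.
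\end{proof}

\begin{thebibliography}{99}

\bibitem{bb} B.~Baxter and R.~Brummelhuis.
Convergence of stationary radial basis function-schemes for evolution
equations. arXiv:1905.01128.

\bibitem{bffp} M.~Bevilacqua, T.~Faouzi, R.~Furrer, and E.~Porcu.
Estimation and prediction using generalized Wendland covariance functions
under fixed domain asymptotics. \emph{Ann. Statist.} 47 (2019).
arXiv:1607.06921.

\bibitem{ccl} M.~Chen, K.~C.~Cheung, and L.~Ling.
A kernel-based least-squares collocation method for surface diffusion.
arXiv:2109.03409.

\bibitem{ch} A.~Chernih and S.~Hubbert.
Closed form representations and properties of the generalised Wendland
functions. \emph{J. Approx. Theory} 177 (2014).

\bibitem{gg} M.~Gerencs\'er and I.~Gy\"ongy.
Localization errors in solving stochastic partial differential equations in
the whole space. \emph{Math. Comp.} 86 (2017). arXiv:1508.05535.

\bibitem{ggk} M.~Gerencs\'er, I.~Gy\"ongy, and N.~V.~Krylov.
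On the solvability of degenerate stochastic partial differential equations in
Sobolev spaces. \emph{Stoch. PDE: Anal. Comp.} 3 (2015).

\bibitem{gri} D.~F.~Griffiths.
The `no boundary condition' outflow boundary condition.
\emph{Internat. J. Numer. Methods Fluids} 24 (1997).

\bibitem{gm} I.~Gy\"ongy and A.~Millet.
On discretization schemes for stochastic evolution equations.
\emph{Potential Anal.} 23 (2005).

\bibitem{hig} R.~L.~Higdon.
Absorbing boundary conditions for difference approximations to the
multi-dimensional wave equation. \emph{Math. Comp.} 47 (1986).

\bibitem{hsz} Y.~C.~Hon, R.~Schaback, and M.~Zhong.
The meshless kernel-based method of lines for parabolic equations.
\emph{Comput. Math. Appl.} 68 (2014).

\bibitem{kan} E.~J.~Kansa.
Multiquadrics---a scattered data approximation scheme with applications to
computational fluid-dynamics II. \emph{Comput. Math. Appl.} 19 (1990).

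\bibitem{ksw} T.~Karvonen, G.~Santin, and T.~Wenzel.
General superconvergence for kernel-based approximation. arXiv:2505.11435.

\bibitem{lm} J.-L.~Lions and E.~Magenes.
\emph{Non-Homogeneous Boundary Value Problems and Applications I}.
Springer, 1972.

\bibitem{nak} Y.~Nakano.
Kernel-based collocation methods for Zakai equations.
\emph{Stoch. PDE: Anal. Comp.} 7 (2019). Corrected version: arXiv:1710.09090.

\bibitem{ren} M.~Renardy.
Imposing `no' boundary condition at outflow: why does it work?
\emph{Internat. J. Numer. Methods Fluids} 24 (1997).

\bibitem{roz} B.~L.~Rozovskii.
\emph{Stochastic Evolution Systems}. Kluwer, 1990.

\bibitem{sch} R.~Schaback.
Superconvergence of kernel-based interpolation.
\emph{J. Approx. Theory} 235 (2018).

\bibitem{sku} A.~L.~Skubachevskii.
\emph{Elliptic Functional Differential Equations and Applications}.
Birkh\"auser, 1997.

\bibitem{tre} L.~N.~Trefethen.
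Group velocity in finite difference schemes. \emph{SIAM Rev.} 24 (1982).

\bibitem{wen} H.~Wendland.
\emph{Scattered Data Approximation}. Cambridge University Press, 2005.

\end{thebibliography}

\end{document}
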